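# A Short Proof of the Guarantees for Two-Stage Optimization with Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Parys and Bennouna (2022) learn two-stage decisions from data by adding artificial noise to the covariates. They state a consistency theorem for the resulting formulation and, building on it, an out-of-sample guarantee for its distributionally robust counterpart. We prove the consistency theorem in full, under weaker assumptions, from a variance computation and the bounded differences inequality. A refinement gives the out-of-sample guarantee without duality or moderate deviation theory. As printed, that guarantee is false for some parameter scalings when the covariate has dimension at least three. We prove it for exactly those scalings for which it is true, and give a corrected version valid for all scalings.

## 1 Introduction

A decision maker selects $z_0\in Z_0$, observes a covariate $\tilde\xi'\in\Xi'\subset\mathbb R^{d_2}$, and then selects $z(\tilde\xi')\in Z$. Only afterwards is the outcome $\tilde\xi\in\Xi$ revealed. A *policy* is a pair $\pi=(z_0,z)$ with $z_0\in Z_0$ and $z:\mathbb R^{d_2}\to Z$ Borel measurable. The law $M$ of $(\tilde\xi',\tilde\xi)$ is known only through independent samples $(\xi_i',\xi_i)$, $1\le i\le N$, with empirical distribution $M_N$. We write $Qf=\int f\,\mathrm dQ$.

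**Data-Driven Formulations** Let $\ell_0$ and $\ell$ be the costs of the two stages, and let $\tilde e$ be independent noise with density $k$. For $h\ge0$ put

$$C_{\pi,h}(\xi',\xi):=\mathbb E\,\ell\big(z_0,z(\xi'+h\tilde e),\xi\big).$$

The true and empirical costs of a policy are

$$J_h(\pi):=\ell_0(z_0)+MC_{\pi,h},\qquad J_{N,h}(\pi):=\ell_0(z_0)+M_NC_{\pi,h}.$$

The problem of interest and its regularized data-driven formulation are

$$v^\star:=\inf_\pi J_0(\pi),\qquad v_N^\star:=\inf_\pi J_{N,h}(\pi), \tag{1}$$

where $h=h(N)>0$ is deterministic. The robust formulation, defined in Section 3, replaces $M_N$ by the worst distribution in a Neyman divergence ball around it. The following assumption is in force throughout.

**Assumption 1.1** (Regularity)**.**

*(i) The sets $Z_0,Z,\Xi',\Xi$ are nonempty compact subsets of Euclidean spaces, and $Z$ is convex.*

*(ii) The loss $\ell_0$ takes values in $\mathbb R_+$, and $\ell:Z_0\times Z\times\Xi\to[0,L]$ is $\mathcal L$-Lipschitz, with $L>0$.*

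*(iii) The density $k$ is bounded and has compact support $K$.*

All of this is assumed by Van Parys and Bennouna (2022), henceforth VPB; see their Assumption 1.2, Section 1.3 and Definition 2.4. We do not need convex losses, nor the density and continuity conditions in their Assumption 2.5.

### 1.1 Related Work

VPB prove consistency (their Theorem 2.7) by splitting the empirical cost into a Parzen density estimate and a Nadaraya–Watson regression estimate. They discard the region where the covariate density is small, and invoke a density estimation theorem of Devroye and Penrod (1984) and a strong uniform consistency theorem of Liero (1989). Their argument for the robust guarantee (their Theorem 3.6) combines a moderate deviation principle of Wu (1994) with a perturbation analysis over signed measures, supported by eight appendix lemmas. We know of no other proof of either statement. Related analyses by Bertsimas and Kallus (2020), Bertsimas and McCord (2019) and Wang et al. (2024) also proceed by estimating conditional expectations.

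Our techniques are classical. Bounding the mean $L_1$ error of a kernel estimate and then applying bounded differences is the method of Devroye (1991). Approximation by continuous functions is the usual route to distribution-free consistency (Devroye and Wagner 1980). In stochastic optimization, the closest arguments are those of Pflug and Pichler (2016) and Hou (2024), who show that smoothed empirical measures converge in nested distance. They smooth every coordinate and compare densities. In (1) the outcome is not smoothed, so that comparison is unavailable.

For the robust guarantee we also use chaining (Dudley 1967) and the linear reweighting behind the variance expansion of Duchi and Namkoong (2019). The use of a finite net of $Z_0\times Z$ is already in VPB. So are the inequality $J_h\ge v^\star$, a Lipschitz version of (2), and the upper bound in Lemma 3.1, all of which we prove directly.

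### 1.2 Contributions

The simplification comes from never forming a conditional expectation. We compare $J_{N,h}$ with its own mean $J_h$, so no random denominator appears. The bias of $J_h$ then has to be controlled at only one nearly optimal policy.

1. Theorem 2.3 proves Theorem 2.7 of VPB for every distribution $M$, requiring only $h\to0$ and $Nh^{d_2}\to\infty$.

2. Theorem 3.2 proves the convergence claim of their Theorem 3.6 in full. It proves the probability bound without restriction if $d_2\le2$, and under the scaling condition (9) if $d_2\ge3$. With one additional error term, the bound holds for all scalings.

3. Proposition 3.3 shows that (9) is necessary if $d_2\ge3$. The unrestricted statement in VPB therefore cannot be proved.

### 1.3 Notation

Let $A:=Z_0\times Z\subset\mathbb R^p$, $k_h(u):=h^{-d_2}k(u/h)$ and $N_h:=N\min(h,1)^{d_2}$. The standard deviation of $f$ under $M_N$ is $\sigma_N(f)$. Where measurability of an event is not established, $\mathbb P$ denotes outer probability. We use three standard inequalities. The consistency proof needs only the first.

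**(I1) Bounded differences** (McDiarmid 1989). Let $F$ be a function of $N$ independent variables which changes by at most $b/N$ when any one of them is changed. Then $\mathbb P[F-\mathbb EF>t]$ and $\mathbb P[F-\mathbb EF<-t]$ are each at most $\exp(-2Nt^2/b^2)$ for $t>0$.

**(I2) Finite maxima** (Boucheron et al. 2013, Section 2.5). If $Y_1,\dots,Y_m$ are linear combinations of independent uniform signs, with coefficient vectors of Euclidean norm at most $b$, then $\mathbb E\max_j|Y_j|\le b\sqrt{2\log(2m)}$.

**(I3) Empirical Bernstein** (Audibert et al. 2009, Theorem 1). For one fixed $f$ with values in $[0,L]$ and any $\rho>0$, we have $|(M-M_N)f|\le\sqrt{2\rho}\,\sigma_N(f)+3L\rho$ with probability at least $1-3e^{-N\rho}$.

## 2 Regularized Formulations

### 2.1 Regularization

We first show that a small amount of noise costs little.

**Lemma 2.1** (Bias)**.** *We have $\lim_{h\to0}\inf_\pi J_h(\pi)=v^\star$.*

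*Proof.* A translate of a policy is a policy. Hence, by Fubini's theorem,

$$J_h(z_0,z)=\mathbb E\,J_0\big(z_0,z(\cdot+h\tilde e)\big)\ge v^\star.$$

If $z$ is continuous, then $J_h(z_0,z)\to J_0(z_0,z)$ by bounded convergence. It thus suffices to show that continuous policies come arbitrarily close to $v^\star$.

Let $P'$ be the law of $\tilde\xi'$. Any $z$ is an $L_1(P')$ limit of continuous maps. These can be taken $Z$-valued by composing them with the nonexpansive projection onto $Z$. Finally, $z\mapsto J_0(z_0,z)$ is $\mathcal L$-Lipschitz in the $L_1(P')$ norm. □

The statistical error is

$$\Delta_N:=\sup_\pi|J_{N,h}(\pi)-J_h(\pi)|=\sup_\pi|(M_N-M)C_{\pi,h}|.$$

For $h>0$ we have $C_{\pi,h}(\xi',\xi)=\int\ell(z_0,z(x),\xi)\,k_h(x-\xi')\,\mathrm dx$, and so

$$|C_{\pi,h}(\xi',\xi)-C_{\pi,h}(\zeta',\zeta)|\le\mathcal L\|\xi-\zeta\|+L\int\Big|k(u)-k\Big(u+\frac{\xi'-\zeta'}h\Big)\Big|\,\mathrm du. \tag{2}$$

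Translation is continuous in $L_1$. For each $h_0>0$, the functions $C_{\pi,h}$ with $h\ge h_0$ are therefore equicontinuous. In particular, $\Delta_N$ is a continuous function of the data. Changing one sample changes it by at most $L/N$, so (I1) gives

$$\mathbb P\big[\pm(\Delta_N-\mathbb E\Delta_N)>t\big]\le\exp(-2Nt^2/L^2). \tag{3}$$

To bound $\mathbb E\Delta_N$, define for $x\in\mathbb R^{d_2}$ and $a\in A$

$$S(x,a):=\int k_h(x-\xi')\,\ell(a,\xi)\,\mathrm d(M_N-M),\qquad s(x)^2:=\frac1N\int k_h(x-\xi')^2\,\mathrm dM.$$

The next lemma replaces the supremum over policies by a maximum over the finite-dimensional set $A$.

**Lemma 2.2** (Pointwise Reduction)**.** *There is a constant $\kappa$, depending only on $k$ and $\Xi'$, such that*

$$\Delta_N\le\int\max_{a\in A}|S(x,a)|\,\mathrm dx\qquad\text{and}\qquad\int s(x)\,\mathrm dx\le\frac{\kappa}{\sqrt{N_h}}.$$

*Proof.* Fubini's theorem gives $(M_N-M)C_{\pi,h}=\int S(x,(z_0,z(x)))\,\mathrm dx$, which proves the first claim. Next, $\int s^2=(Nh^{d_2})^{-1}\int k^2$. The function $s$ vanishes outside $\Xi'+hK$, whose volume is at most a constant times $\max(h,1)^{d_2}$. The Cauchy–Schwarz inequality proves the second claim. □

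### 2.2 Consistency

**Theorem 2.3** (Consistency)**.** *Let $h\to0$ and $Nh^{d_2}\to\infty$. Let $\pi_N^\star$ minimize $J_{N,h}$, exactly or up to a vanishing error. Then, almost surely,*

$$v_N^\star\to v^\star\qquad\text{and}\qquad J_h(\pi_N^\star)\to v^\star.$$

*Proof.* Fix $\eta>0$ and a finite $\eta$-net $A_\eta\subseteq A$. The map $a\mapsto S(x,a)$ is Lipschitz with constant $\mathcal L\int k_h(x-\xi')\,\mathrm d(M_N+M)$, and this constant integrates over $x$ to $2\mathcal L$. For fixed $a$, the variable $S(x,a)$ is a centered sample mean with variance at most $L^2s(x)^2$. Lemma 2.2 thus gives

$$\mathbb E\Delta_N\le2\mathcal L\eta+\sum_{a\in A_\eta}\int\mathbb E|S(x,a)|\,\mathrm dx\le2\mathcal L\eta+\frac{|A_\eta|L\kappa}{\sqrt{N_h}}.$$

As $\eta$ is arbitrary, $\mathbb E\Delta_N\to0$. By (3) and the Borel–Cantelli lemma, $\Delta_N\to0$ almost surely. Both claims now follow from Lemma 2.1, because

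$$|v_N^\star-\inf_\pi J_h(\pi)|\le\Delta_N,\qquad|J_h(\pi_N^\star)-J_{N,h}(\pi_N^\star)|\le\Delta_N.\qquad□$$

VPB require $h\to0$ and $N^{1-\omega}h^{d_2}/\log N\to\infty$ for some $\omega>0$. Their Theorem 2.7 is hence a special case.

### 2.3 Out-of-Sample Performance

The robust guarantee needs the exact order of $\mathbb E\Delta_N$. We obtain it by using a sequence of nets in place of a single one.

**Proposition 2.4.** *There is a constant $c$, independent of $M$, $N$ and $h$, such that*

$$\mathbb E\Delta_N\le b_N:=\frac{c}{\sqrt{1+N_h}}. \tag{4}$$

*Proof.* Fix $x$. Put $w_i=k_h(x-\xi_i')/N$ and $Y(a)=\sum_i\tau_iw_i\ell(a,\xi_i)$, where the $\tau_i$ are independent uniform signs. We symmetrize: replace $M$ in $S$ by an independent copy of $M_N$, apply Jensen's inequality, and swap paired samples at random. This gives

$$\mathbb E\max_a|S(x,a)|\le2\,\mathbb E\max_a|Y(a)|.$$

Take $D>\operatorname{diam}(A)$. For $j\ge0$, let $A^j\subseteq A$ be a maximal set with pairwise distances greater than $2^{-j}D$. Then $A^0$ is a single point, and comparing volumes gives $|A^j|\le(1+2^{j+1})^p\le5^{jp}$ for $j\ge1$.

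By maximality, each $a\in A^j$ lies within $2^{1-j}D$ of some $a^-\in A^{j-1}$. Given the data, the sign sum $Y(a)-Y(a^-)$ has a coefficient vector of norm at most $2^{1-j}D\mathcal L\|w\|$. Telescoping along these links, and using (I2) and the continuity of $Y$, we get

$$\mathbb E_\tau\max_{a\in A}|Y(a)|\le\|w\|\Big(L+D\mathcal L\sum_{j\ge1}2^{1-j}\sqrt{2\log(2\cdot5^{jp})}\Big)=:c_1\|w\|,$$

with $c_1<\infty$. Since $\mathbb E\|w\|^2=s(x)^2$, Lemma 2.2 gives $\mathbb E\Delta_N\le2c_1\kappa/\sqrt{N_h}$. As also $\Delta_N\le L$, we may take $c=\sqrt2\max(L,2c_1\kappa)$. □

## 3 Robust Formulations

Fix $r,\delta>0$ and a positive sequence $\lambda=\lambda(N)\to\infty$ with $\lambda/\sqrt N\to0$. Put

$$\epsilon:=\lambda/\sqrt N,\qquad\rho:=r\epsilon^2.$$

With the Neyman divergence $\chi^2(M_N,Q)=\int(\mathrm dM_N/\mathrm dQ-1)^2\,\mathrm dQ$, define the worst-case expectation

$$R_N(f):=\sup\{Qf\ :\ Q\text{ a probability measure},\ M_N\ll Q\ll M_N,\ \chi^2(M_N,Q)\le\rho\}.$$

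The robust formulation is

$$v_{N,r}^\star:=\inf_\pi\ \ell_0(z_0)+R_N(C_{\pi,h}). \tag{5}$$

### 3.1 Worst-Case Expectations

One pair of inequalities contains all that we need to know about the ambiguity set.

**Lemma 3.1.** *For every $f$ with values in $[0,L]$,*

$$\sqrt\rho\,\sigma_N(f)-L\rho\ \le\ R_N(f)-M_Nf\ \le\ L\sqrt\rho/2.$$

*Proof.* For feasible $Q$, the Cauchy–Schwarz inequality gives

$$Qf-M_Nf=\int\Big(f-\frac L2\Big)\Big(1-\frac{\mathrm dM_N}{\mathrm dQ}\Big)\mathrm dQ\le\frac L2\sqrt\rho.$$

For the lower bound write $\sigma=\sigma_N(f)$. If $\sigma=0$, take $Q=M_N$. Otherwise put $y=f-M_Nf$, $t=\sqrt\rho/(\sigma+L\sqrt\rho)$ and $\mathrm dQ=(1+ty)\,\mathrm dM_N$. Then $1+ty\ge1-tL>0$ and

$$\chi^2(M_N,Q)=\int\frac{t^2y^2}{1+ty}\,\mathrm dM_N\le\frac{t^2\sigma^2}{1-tL}=\frac{\rho\sigma}{\sigma+L\sqrt\rho}\le\rho.$$

So $Q$ is feasible, and $Qf-M_Nf=t\sigma^2\ge\sqrt\rho\,(\sigma-L\sqrt\rho)$. □

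### 3.2 Out-of-Sample Performance

In our notation, the tolerance $d(N,r,\delta)$ of VPB is

$$d_N:=\frac{\max(h\mathcal L,2\mathcal KL)(\sqrt L+1/h)}2\Big(\delta\epsilon+\frac{\operatorname{diam}(\Xi'\times\Xi)\,\epsilon^2}2\Big)+\frac L4(\rho+1)\sqrt\rho+\Big(L+\frac1{h^2}\Big)\frac\rho2.$$

They take $\mathcal K$ to be the Lipschitz constant of $k$. Here it may be any positive number. We use only that

$$d_N\ge\mathcal KL\delta\,\frac\epsilon h,\qquad d_N\ge\frac L4\sqrt\rho, \tag{6}$$

and that, when $h\to0$,

$$d_N=\big(\mathcal KL\delta+o(1)\big)\frac\epsilon h+\frac r2\Big(\frac\epsilon h\Big)^2. \tag{7}$$

The guarantee asserted in their Theorem 3.6 is that a minimizer $\pi_{N,r}^\star$ of (5) satisfies

$$\limsup_{N\to\infty}\frac1{\lambda^2}\log\mathbb P\big[J_h(\pi_{N,r}^\star)>v_{N,r}^\star+d_N\big]\le-r. \tag{8}$$

**Theorem 3.2** (Robust Guarantee)**.** *Let $h=h(N)>0$ be any sequence.*

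1. *The guarantee (8) holds if $d_2\le2$. For $d_2\ge3$ it holds provided that*

$$\Big(\frac\epsilon h\Big)^2(1+Nh^{d_2})=\frac{\lambda^2}{Nh^2}+\lambda^2h^{d_2-2}\to\infty. \tag{9}$$

2. *In all cases, (8) holds with $d_N+b_N$ in place of $d_N$.*

3. *If $h\to0$, $Nh^{d_2}\to\infty$ and $\epsilon/h\to0$, then $d_N+b_N\to0$ and $v_{N,r}^\star\to v^\star$ almost surely. In particular, $v_{N,r}^\star+d_N\to v^\star$ almost surely.*

*Proof.* By Lemma 3.1 and the feasibility of $M_N$, we have $v_N^\star\le v_{N,r}^\star\le v_N^\star+L\sqrt\rho/2$. Claim 3 thus follows from Theorem 2.3, (4) and (7).

For the other claims, observe that

$$J_h(\pi_{N,r}^\star)-v_{N,r}^\star\le G_N:=\sup_\pi\big[MC_{\pi,h}-R_N(C_{\pi,h})\big]\le\Delta_N.$$

Pass to a subsequence attaining the limit superior. Then pass to a further one along which $h$ either tends to zero or is bounded away from zero.

*Case 1: $h\to0$.* By (3), (4) and (6),

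$$\frac1{\lambda^2}\log\mathbb P\big[\Delta_N>b_N+d_N/2\big]\le-\frac{Nd_N^2}{2L^2\lambda^2}\le-\frac{\mathcal K^2\delta^2}{2h^2}\to-\infty.$$

This gives claim 2. In the present case, (9) is automatic if $d_2\le2$. It says that $b_N=o(\epsilon/h)$, so $b_N\le d_N/2$ eventually by (6). This gives claim 1.

*Case 2: $h\ge h_0>0$.* We show that $\mathbb P[G_N>L\sqrt\rho/4]=O(e^{-N\rho})$. Since $N\rho=r\lambda^2$, both claims then follow from (6).

Put $\eta=L/100$. By (2) and the Arzelà–Ascoli theorem, the family of all $C_{\pi,h'}$ with $h'\ge h_0$ contains a finite $\eta$-net $f_1,\dots,f_m$ for the supremum norm. This net does not depend on $N$. Let

$$U_j:=\sup\big\{|(M-M_N)(C_{\pi,h}-f_j)|\ :\ \pi\text{ such that }\|C_{\pi,h}-f_j\|_\infty\le\eta\big\},$$

with $\sup\emptyset=0$. By (4),

$$\mathbb EU_j\le b_N+L/\sqrt N=O(N^{-1/2})=o(\sqrt\rho).$$

Changing one sample changes $U_j$ by at most $2\eta/N$. Apply (I1) with $t=\eta\sqrt{2\rho}$ to each $U_j$, and (I3) to each $f_j$. For large $N$, with probability at least $1-4me^{-N\rho}$, every $j$ satisfies

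$$U_j\le2\eta\sqrt\rho,\qquad(M-M_N)f_j\le\sqrt{2\rho}\,\sigma_N(f_j)+3L\rho.$$

On this event, take any $f=C_{\pi,h}$ and choose $j$ with $\|f-f_j\|_\infty\le\eta$. Then $\sigma_N(f)\ge\sigma_N(f_j)-\eta$ and $\sigma_N(f_j)\le L/2$. Lemma 3.1 gives

$$\begin{aligned}Mf-R_N(f)&\le(M-M_N)f_j+U_j-\sqrt\rho\,\big(\sigma_N(f_j)-\eta\big)+L\rho\\&\le\Big(\frac{\sqrt2-1}2+\frac3{100}\Big)L\sqrt\rho+4L\rho.\end{aligned}$$

The constant in parentheses is less than $0.24$, and $\rho\to0$. Hence $G_N\le L\sqrt\rho/4$ on this event for all large $N$. □

### 3.3 Necessity of the Scaling Condition

Consider a problem in which the covariate is uninformative. Let $Z_0=\{0\}$, $\ell_0=0$, $Z=\Xi=[-1,1]$ and $\ell(z_0,z,\xi)=1+z\xi$, so that $L=2$. Let $\tilde\xi$ be a uniform sign independent of $\tilde\xi'$. Give $\tilde\xi'$ a continuous, compactly supported density equal to a constant $\gamma>0$ on the ball $\|\xi'\|\le2$. The noise density $k$ is arbitrary.

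This problem satisfies Assumptions 1.2 and 2.5 of VPB. The infimum in (5) is attained, because its objective is a supremum of weak-\* continuous affine functions on the unit ball of $L_\infty$.

**Proposition 3.3** (Counterexample)**.** *Let $d_2\ge3$ and suppose that (9) fails. Then, for all sufficiently small $r,\delta>0$, the problem above satisfies*

$$\limsup_{N\to\infty}\mathbb P\big[J_h(\pi_{N,r}^\star)>v_{N,r}^\star+d_N\big]=1.$$

*If the expression in (9) tends to zero, the probability tends to one for all $r,\delta>0$.*

*Proof.* Put $u=\epsilon/h$ and pass to a subsequence on which $u\sqrt{1+Nh^{d_2}}\le B<\infty$. Then $u\le B$ and $\lambda^2h^{d_2-2}\le B^2$. Thus $h\to0$, and eventually $N_h=Nh^{d_2}$.

Every policy has true cost $J_h(\pi)=1$. With $W(x)=\sum_i\xi_i\,k((x-\xi_i')/h)$, its empirical cost is $1+N_h^{-1}\int z(x)W(x)\,\mathrm dx$. Hence

$$\Delta_N=\frac1{N_h}\int|W(x)|\,\mathrm dx,\qquad v_N^\star=1-\Delta_N.$$

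Put $\alpha=\gamma\int k^2$ and $\beta=\gamma\int k^4$. For $\|x\|\le1$ and small $h$,

$$\mathbb EW(x)^2=\alpha N_h,\qquad\mathbb EW(x)^4\le\beta N_h+3\alpha^2N_h^2.$$

Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. Integrating over $\|x\|\le1$, we find

$$\mathbb E\Delta_N\ge\frac{c_0}{\sqrt{1+N_h}}\ge\frac{c_0u}B,$$

where $c_0>0$ depends only on $k$, $\gamma$ and $d_2$. By Lemma 3.1 and (3) with $t=\epsilon$, with probability at least $1-e^{-\lambda^2/2}$,

$$J_h(\pi_{N,r}^\star)-v_{N,r}^\star\ge\Delta_N-\sqrt\rho\ge\frac{c_0u}B-(1+\sqrt r)\epsilon=\Big(\frac{c_0}B-o(1)\Big)u.$$

On the other hand, (7) gives $d_N\le(2\mathcal K\delta+rB/2+o(1))u$. The first claim follows whenever $2\mathcal K\delta+rB/2<c_0/B$. If the expression in (9) tends to zero, the argument applies to a tail of the whole sequence with $B$ arbitrarily small. This proves the second claim. □

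**Example 3.4.** *Take $d_2=3$, $h=N^{-1/4}$ and $\lambda=N^{1/16}$. These choices meet every scaling condition in Theorems 2.7 and 3.6 of VPB. The tolerance $d_N$ is of order $N^{-3/16}$, whereas the robust formulation underestimates its cost by order $N^{-1/8}$. The probability in (8) tends to one.*

## 4 Discussion

### 4.1 The Topology of Moderate Deviations

The argument of VPB for (8) transfers a moderate deviation principle from the $\tau$-topology to the Kantorovich norm topology, on the grounds that the former is finer. On the space of signed measures with total mass zero, this fails whenever $\Xi'\times\Xi$ is infinite. A basic $\tau$-neighborhood of zero restricts only finitely many linear functionals. It therefore contains a line and cannot lie inside a norm ball. By Theorem 3.2 and Proposition 3.3, the conclusion (8) holds for all problems and all $r,\delta>0$ precisely when $d_2\le2$ or (9) holds.

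### 4.2 The Role of Robustness

When $h\to0$, the proof of the probability bound uses only that the ambiguity set contains $M_N$. The nominal formulation (1) therefore enjoys the same guarantee in that regime, with $-\infty$ in place of $-r$. The Neyman ball enters that proof only when $h$ stays away from zero, where it supplies the standard deviation term needed in Case 2.
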